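\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathcal{S}}

\begin{document}

\title[Fixed points without conjugate points]{Cartan's fixed point
theorem fails on Hilbert manifolds without conjugate points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study fixed points on complete Riemannian manifolds all of whose
exponential maps are diffeomorphisms. We construct
infinite-dimensional manifolds of this kind, with bounded sectional
curvature, which carry:
\begin{enumerate}
\item a finite group of isometries with no common fixed point (every
sufficiently large nonabelian finite simple group occurs); or
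\item an isometry which preserves a nonempty bounded closed convex
set and has no periodic point.
\end{enumerate}
We also show that (1) cannot happen for a solvable group when the
curvature is bounded or the dimension is finite, and that (2) cannot
happen in finite dimensions. Whether (1) can happen in finite
dimensions is left open.
\end{abstract}

\maketitle

\section{Introduction and main results}

Two fixed point theorems are basic to the geometry of a complete
simply connected manifold of nonpositive curvature, and both hold in
every dimension, finite or infinite. The first is \'E.~Cartan's: a
finite group of isometries, and more generally a group of isometries
with a bounded orbit, fixes a point \cite[II.2.8]{BH}. The second is
Kirk's extension \cite{Kirk} of the Browder--G\"ohde--Kirk theorem
\cite{GK}: a nonexpansive mapping of a nonempty bounded closed convex
set into itself has a fixed point. Both proofs use the convexity of
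the squared distance to select a center.

In \cite{AF}, Azagra and Ferrera used proximal calculus to obtain
fixed point theorems on complete manifolds of any dimension, with no
assumption on the sign of the curvature. Their geometric hypothesis
is that a point is not sent to its own cut locus, and in their study
of circumcenters they single out the manifolds whose cut loci are all
empty. We borrow a word of Busemann's for this class.

\begin{defn}
A complete Riemannian manifold $M$, modelled on a real Hilbert space,
is {\em straight} if $\exp_p:T_pM\to M$ is a diffeomorphism for every
$p\in M$.
\end{defn}

A straight manifold is simply connected and has no conjugate points.
Any two of its points are joined by exactly one geodesic, which is
minimizing by the Gauss lemma, and $d^2$ is smooth on all of
$M\times M$. So the geometric hypothesis of \cite{AF} holds for every
mapping. But the theorems of \cite{AF} also require a positive lower
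bound for the norms of the subgradients of $x\mapsto d(x,F(x))$, and
the two classical theorems require nothing of the sort. This raises
the question of whether those two theorems hold on every straight
manifold. That is, do they depend on the sign of the curvature, or
only on the uniqueness of geodesics?

We will show that in infinite dimensions both of them fail, and that
Cartan's theorem fails even for finite groups. Here are the two
consequences of our construction which are easiest to state.

\begin{cor}\label{simple groups}
Every nonabelian finite simple group, with at most finitely many
exceptions, acts by isometries and without a common fixed point on an
infinite-dimensional straight manifold of bounded sectional
curvature. This applies to the alternating group $A_n$ for all
$n>2^{21}$.
\end{cor}

On such a manifold no rule can assign a center to each finite set in
a way that commutes with isometries, although every pair of points
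has a canonical midpoint.

\begin{cor}\label{no BGK}
There are an infinite-dimensional straight manifold $M$ of bounded
sectional curvature, a nonempty bounded closed convex set
$C\subset M$, and a surjective isometry $F:M\to M$ with $F(C)=C$,
such that $F$ has no periodic point.
\end{cor}

Both follow from the main result of the paper.

\begin{thm}\label{main}
Let $G$ be either
\begin{enumerate}
\item[{(i)}] a nontrivial finite group with no nontrivial real
representation of dimension less than $2^{21}$, or
\item[{(ii)}] a countably infinite group.
\end{enumerate}
Then $G$ acts by isometries on a straight manifold $M$, modelled on
$\ell_2$, in such a way that:
\begin{enumerate}
\item[{(a)}] the sectional curvature of $M$ is bounded;
\item[{(b)}] there is a nonempty closed convex $G$-invariant set $C$,
of diameter less than $9$, outside of which the sectional curvature
is at most $-1$;
\item[{(c)}] for every $x\in M$ we have
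$\max_{g}d(x,gx)\geq\pi/2$ in case {\rm (i)}, and
$\liminf_{g\to\infty}d(x,gx)\geq\pi/2$ in case {\rm (ii)}.
\end{enumerate}
In particular all orbits are bounded and $G$ fixes no point of $M$.
\end{thm}

Here $g\to\infty$ means that $g$ leaves every finite subset of $G$.
The next result shows that some condition on $G$ is needed in (i),
and that Corollary \ref{no BGK} has no finite-dimensional
counterpart. Its proof is an adaptation of known methods.

\begin{thm}\label{positive}
Let $M$ be a straight manifold.
\begin{enumerate}
\item If $M$ has bounded sectional curvature, or is
finite-dimensional, then every finite solvable group of isometries of
$M$ has a common fixed point.
\item If $M$ is finite-dimensional, then every nonexpansive mapping
$F:M\to M$ with a bounded orbit has a fixed point.
\end{enumerate}
\end{thm}

We have not settled whether a finite group can act isometrically
without a fixed point on a {\em finite-dimensional} straight
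manifold. Nor does our construction cover small simple groups such as
$A_5$. No effort has been made to lower the number $2^{21}$.

\medskip

Let us compare these results with earlier work. How much of
nonpositive curvature survives in the absence of conjugate points is
an old theme, see \cite{Gulliver, IK}. A closed three-manifold which
has a metric without conjugate points, but none of nonpositive
curvature, has recently been announced in \cite{O1}. For the theory
of conjugate points on Hilbert manifolds see \cite{Grossman, BM}.
We know of no earlier example of a straight manifold on which either
fixed point theorem fails.

The division between solvable and nonsolvable groups is familiar from
Teichm\"uller space, which also has unique geodesics. There Fenchel
found fixed points for finite solvable groups by means of Smith
theory, while Kerckhoff's solution of the general case required
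special convex functions; see \cite{Kerckhoff} and the account given
in it. Actions of $A_5$ on a disc without a fixed point go back to
Floyd and Richardson \cite{FR}, but they carry no information about
geodesics. Corollary \ref{no BGK} should be contrasted with the
linear theory, where the fixed point property has been announced for
all reflexive Banach spaces \cite{O2}.

Three known ideas enter the construction. The first is that the shift
has no fixed point on the positive part of the unit sphere of
$\ell_2$, which is a convex set of diameter $\pi/2$; compare
\cite{EF}. That set has empty interior, and every finite group of
isometries of it has a fixed point, found by averaging. The second is
Gulliver's idea \cite{Gulliver} of surrounding a positively curved
region by a negatively curved one. The third is the bound on
eigenvalues through their multiplicities which underlies Gowers'
theory of quasirandom groups \cite{Gowers}.

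The new ingredient is the following. We choose a Hilbert space $H$,
with no invariant vectors, which contains a copy of almost all of its
own symmetric square. Each vector $x$ then determines a symmetric
operator $Ax$ on $H$. We work in a region of the unit sphere where
$Ax$ dominates a small multiple of $x\otimes x$, up to a much smaller
error. This is a convex condition on $x$, and so it gives rise to a
complete conformal metric whose curvature can be estimated. A pair of
conjugate points would produce a linear relation between the two
points and certain normal vectors to the region. The key step,
Proposition \ref{key}, is that the positivity of the operators $Ax$
rules out any such relation.

\begin{notation}
{\em Manifolds are connected and of class $C^\infty$, and complete
means complete as a metric space. Geodesics of a complete manifold
are defined for all times. We refer to \cite{Lang} for the basic
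facts of Riemannian geometry in Hilbert space. A subset of a straight
manifold is convex if it contains the geodesic segment between any
two of its points.

For a real Hilbert space $H$, we write $\Sym$ for the Hilbert space
of symmetric Hilbert--Schmidt operators on $H$, with
$\langle X,Y\rangle=\tr XY$. Hilbert norms are denoted by $|\cdot|$
and operator norms by $\|\cdot\|$, so that $\|X\|\leq|X|$. The
inequality $X\leq Y$ means that $Y-X$ is positive semidefinite, and
$x\otimes x$ is the operator $e\mapsto\langle x,e\rangle x$. An
orthogonal action of $G$ on $H$ induces the orthogonal action
$g\cdot X=gXg^{-1}$ on $\Sym$.

Throughout Sections 2 and 3, $G$ is a group as in Theorem \ref{main},
and
$$
\lambda=2^{-6},\qquad \delta=\lambda/16=2^{-10},\qquad
\kappa=\delta^2/2=2^{-21}.
$$}
\end{notation}

\medskip

\section{An invariant convex function on Hilbert space}

The hypotheses on $G$ are used only in the next lemma.

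\begin{lem}\label{algebra}
There are an orthogonal action of $G$ on a separable
infinite-dimensional real Hilbert space $H$, and an equivariant
linear map $A:H\to\Sym$ of norm at most $1$, such that:
\begin{enumerate}
\item for every $x\in H$ we have $\sum_g gx=0$ if $G$ is finite, and
$\langle gx,x\rangle\to0$ as $g\to\infty$ if $G$ is infinite;
\item for every $X\geq0$ of finite trace,
\begin{equation}\label{AA}
AA^*X\geq X-\kappa(\tr X)\,I .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $G$ is infinite, and let
$H=\ell_2(G\times\mathbb{N})$, with $G$ acting by left translations.
Property (1) is clear. The Hilbert--Schmidt operators on $H$ form the
space $\ell_2((G\times\mathbb{N})^2)$. Since $G$ acts freely on
$(G\times\mathbb{N})^2$, with a countable infinity of orbits, this
space is equivariantly isometric to $H$. Let $A^*:\Sym\to H$ be the
resulting isometric embedding, and let $A$ be its adjoint. Then
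$AA^*X=X$.

Now suppose that $G$ is finite. Let $H$ be the space of functions
$\xi:G\to\ell_2$ with $\sum_g\xi(g)=0$, again with the action by left
translations, so that (1) holds. The average
$\Pi X=|G|^{-1}\sum_g g\cdot X$ is the orthogonal projection of
$\Sym$ onto its invariant elements. Choose a linear isometry
$\iota:\Sym\to\ell_2$ and define
$$
(A^*X)(g)=|G|^{-1/2}\,\iota\big(g^{-1}\cdot(X-\Pi X)\big).
$$
The map $A^*:\Sym\to H$ is equivariant, and $|A^*X|=|X-\Pi X|$. Its
adjoint $A$ therefore has norm at most $1$, and $AA^*X=X-\Pi X$.

If $X\geq0$ has finite trace, then $\Pi X\geq0$ has the same trace
and commutes with $G$. The eigenspace of any positive eigenvalue of
$\Pi X$ is a nonzero representation of $G$ without invariant vectors,
so its dimension is at least $1/\kappa$. Hence
$\|\Pi X\|\leq\kappa\tr X$, which gives (\ref{AA}).
\end{proof}

Fix a smooth convex nondecreasing function
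$h:\mathbb{R}\to[0,\infty)$ with $h=0$ on $(-\infty,\delta/2]$ and
$h(\delta)=1$. For $x\in H$ put
$$
T(x)=\lambda\,x\otimes x-Ax,\qquad f(x)=\tr h(T(x)),\qquad
Y(x)=h'(T(x)).
$$
Since $T(x)$ is compact, the operators $h(T(x))$ and $Y(x)$ are
positive semidefinite and of finite rank.

\begin{lem}\label{function}
The function $f:H\to[0,\infty)$ is $G$-invariant, convex and smooth,
and $f(0)=0$. Each of its derivatives is bounded on bounded sets.
Moreover,
\begin{equation}\label{gradient}
\nabla f(x)=2\lambda\,Y(x)x-A^*Y(x),
\end{equation}
\begin{equation}\label{radial}
\langle\nabla f(x),x\rangle\geq
\max\Big\{f(x),\ \frac{\delta}{2}\tr Y(x)\Big\},
\end{equation}
and
\begin{equation}\label{positivity}
f(x)<1\quad\Longrightarrow\quad Ax\geq\lambda\,x\otimes x-\delta I .
\end{equation}
\end{lem}

\begin{proof}
Invariance and the equality $f(0)=0$ are obvious. Write
$\Phi(T)=\tr h(T)$ for $T\in\Sym$. Given $r>0$, choose
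$k\in C_c^\infty(\mathbb{R})$ with $h(t)=t^2k(t)$ for $|t|\leq r$.
For $|T|<r$ we have $\Phi(T)=\tr(Tk(T)T)$. On the complexification of
$H$ we can write $k(T)=\int\hat k(\tau)e^{i\tau T}d\tau$, with
$\hat k$ rapidly decreasing. By Duhamel's formula, the $n$-th
derivative of $T\mapsto e^{i\tau T}$ on the space of symmetric
operators is bounded by $|\tau|^n$ in operator norm. It follows that
$\Phi$, and hence $f$, is smooth, with derivatives bounded on bounded
sets.

For a unit vector $e$, Jensen's inequality gives
$h(\langle Te,e\rangle)\leq\langle h(T)e,e\rangle$. Thus
$$
\Phi(T)=\max\sum_i h(\langle Te_i,e_i\rangle),
$$
where the maximum is taken over all orthonormal bases $(e_i)$, and is
attained at a basis of eigenvectors. Each function
$x\mapsto\langle T(x)e,e\rangle$ is convex, and $h$ is convex and
nondecreasing, so $f$ is convex. Using a basis of eigenvectors of $T$
we also get $\Phi(T+X)\geq\Phi(T)+\langle h'(T),X\rangle$ for all
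$X\in\Sym$. Therefore $\nabla\Phi(T)=h'(T)$. This proves
(\ref{gradient}), and shows that $Y:H\to\Sym$ is continuous.

Convexity gives $\langle\nabla f(x),x\rangle\geq f(x)-f(0)$. Since
$h'$ vanishes on $(-\infty,\delta/2]$, we also have
$$
\langle\nabla f(x),x\rangle=\langle Y(x),T(x)\rangle+
\lambda\langle Y(x)x,x\rangle\geq\frac{\delta}{2}\tr Y(x).
$$
Finally, if $f(x)<1$ then every eigenvalue of $T(x)$ is less than
$\delta$, which is (\ref{positivity}).
\end{proof}

Let $S$ be the unit sphere of $H$. We will work in the open invariant
subset
$$
\Omega=\{x\in S: f(x)<1\}.
$$
Our first task is to see that it is not empty.

\begin{lem}\label{map}
There is a continuous equivariant map $\varphi:S\to\Omega$ with
$f\circ\varphi=0$.
\end{lem}

\begin{proof}
For $y\in S$, the map $x\mapsto A^*(2\,y\otimes y+\lambda\,x\otimes
x)$ sends the closed ball of radius $3$ in $H$ into itself, and is
$6\lambda$-Lipschitz there. Its unique fixed point $x=x(y)$ in that
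ball depends continuously and equivariantly on $y$. By (\ref{AA}) we
have $|A^*(y\otimes y)|^2\geq1-\kappa$, so
$|x|\geq2\sqrt{1-\kappa}-9\lambda>1$. By (\ref{AA}) again,
$Ax\geq\lambda\,x\otimes x-3\kappa I$. As $3\kappa<\delta/2$, this
gives $f(x)=0$. By convexity $f$ vanishes on the segment $[0,x]$, and
we can take $\varphi(y)=x/|x|$.
\end{proof}

We come now to the inequality on which the construction rests.

\begin{prop}\label{key}
Let $0\leq\ell\leq8$, and let $x:[0,\ell]\to\Omega$ be a smooth curve
with $|x'|=1$ (a single point if $\ell=0$). Let $\mu$ be a finite
positive measure on $[0,\ell]$ such that
$\int\langle\nabla f(x),x\rangle\,d\mu\leq1$. Then, for all
$a,b\in\Omega$ and all $\alpha,\beta\geq0$ with $\alpha+\beta=1$,
$$
\Big|\,\alpha a+\beta b-\int\nabla f(x)\,d\mu\,\Big|\geq
\frac{\lambda}{8}.
$$
\end{prop}

\begin{proof}
Put
$$
m=\alpha a+\beta b,\qquad Z=\int Y(x)\,d\mu,\qquad
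v=\int Y(x)x\,d\mu .
$$
By (\ref{gradient}), the vector to be estimated is
$m+A^*Z-2\lambda v$. We have $Z\geq0$, and $\tr Z\leq2/\delta$ by
(\ref{radial}).

We first bound $v$ from above. For $e\in H$ and $s\in[0,\ell]$,
$$
\langle x(s),e\rangle^2\leq2\langle x(0),e\rangle^2+
2\ell\int_0^\ell\langle x',e\rangle^2 .
$$
In other words $x(s)\otimes x(s)\leq Q$ for every $s$, where
$$
Q=2\,x(0)\otimes x(0)+2\ell\int_0^\ell x'\otimes x',\qquad
\tr Q=2+2\ell^2\leq130 .
$$
Hence $\int\langle Y(x)x,x\rangle\,d\mu\leq\tr ZQ\leq130\|Z\|$. For
any unit vector $e$, the Cauchy--Schwarz inequality now gives
$$
\langle v,e\rangle^2\leq\int\langle Y(x)x,x\rangle\,d\mu\
\int\langle Y(x)e,e\rangle\,d\mu\leq130\|Z\|^2 .
$$
Therefore
\begin{equation}\label{upper}
2\lambda|v|\leq24\lambda\|Z\|\leq\tfrac12\|Z\| .
\end{equation}

Next we bound $m+A^*Z$ from below. Let
$W=\lambda(\alpha\,a\otimes a+\beta\,b\otimes b)+Z$. From
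(\ref{positivity}), (\ref{AA}) and the inequality
$\kappa\tr Z\leq\delta$, we obtain
$$
A(m+A^*Z)\geq W-2\delta I .
$$
The three summands of $W$ are positive semidefinite, so
$$
\|W\|\geq\max\{\lambda/2,\|Z\|\}\geq\tfrac14\lambda+\tfrac12\|Z\| .
$$
Since $A$ has norm at most $1$, we conclude that
$$
|m+A^*Z|\geq\|A(m+A^*Z)\|\geq\|W\|-2\delta\geq
\tfrac18\lambda+\tfrac12\|Z\| .
$$
Subtracting (\ref{upper}) finishes the proof.
\end{proof}

Let $\nabla^Sf(x)=\nabla f(x)-\langle\nabla f(x),x\rangle x$ denote
the gradient of $f$ along $S$.

\begin{cor}\label{transversal}
For every $x\in\Omega$ we have
$|\nabla^Sf(x)|\geq2^{-9}\langle\nabla f(x),x\rangle$.
\end{cor}

\begin{proof}
We may assume that $c=\langle\nabla f(x),x\rangle$ is positive. Apply
Proposition \ref{key} with $\ell=0$, $a=b=x$, and a point mass of
weight $1/c$.
\end{proof}

\medskip

\section{A complete metric without conjugate points}

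Choose a smooth concave nondecreasing function
$\chi:\mathbb{R}\to\mathbb{R}$ with $\chi(t)=t$ for $t\leq1/2$ and
$\chi(t)=1$ for $t\geq2$. Define
$$
\rho(x)=\chi\big(2^{20}(1-f(x))\big),\qquad x\in H .
$$
This function is smooth, concave and $G$-invariant, and its first two
derivatives are bounded on $S$. We have $\rho\leq1$, with equality
where $f=0$, and $\Omega=\{x\in S:\rho(x)>0\}$. We give $\Omega$ the
invariant Riemannian metric
$$
\mathfrak{g}=\rho^{-2}\langle\cdot,\cdot\rangle .
$$

For $x\in\Omega$, let us abbreviate
$$
R=-\langle\nabla\rho(x),x\rangle,\qquad N=|\nabla^S\rho(x)| .
$$
By (\ref{radial}), $R\geq0$. Where $\rho\leq1/2$ we have
$\nabla\rho=-2^{20}\nabla f$ and $f\geq1/2$. There (\ref{radial})
gives $R\geq2^{19}$, and Corollary \ref{transversal} gives
$N\geq2^{-9}R$. Thus
\begin{equation}\label{collar}
N^2\geq2R\geq2^{20}\qquad\text{wherever }\rho\leq1/2 .
\end{equation}

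The Hessian of $\rho|_S$ for the round metric is
$D^2\rho+R\langle\cdot,\cdot\rangle$. So, if $\xi,\zeta\in T_xS$ are
orthonormal in $H$, the usual formula for a conformal change of
metric shows that the sectional curvature of $\mathfrak{g}$ is
\begin{equation}\label{curvature}
K(\xi,\zeta)=\rho^2+\rho\big(D^2\rho(\xi,\xi)+D^2\rho(\zeta,\zeta)
+2R\big)-N^2 .
\end{equation}

\begin{lem}\label{complete}
Each component of $(\Omega,\mathfrak{g})$ is complete. The sectional
curvature is bounded, and it is at most $-1$ wherever $\rho\leq1/2$.
\end{lem}

\begin{proof}
The differential of $\log\rho$ has $\mathfrak{g}$-norm $N$, which is
bounded. Hence $\rho$ stays away from $0$ along any
$\mathfrak{g}$-Cauchy sequence. Since $\rho\leq1$, such a sequence is
also Cauchy in $S$, and therefore it converges to a point of
$\Omega$. The curvature is bounded by (\ref{curvature}). Where
$\rho\leq1/2$, the concavity of $\rho$ and (\ref{collar}) give
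$K\leq\frac14+R-2R\leq-1$.
\end{proof}

Now consider a nonconstant geodesic of $\mathfrak{g}$, and
reparametrize it as a curve $x(s)$ with $|x'|=1$. Primes will denote
derivatives with respect to this {\em spherical} arc length $s$. The
curve is critical for $\int|x'|/\rho$ under the constraint $|x|=1$,
so it satisfies
\begin{equation}\label{geodesic}
\Big(\frac{x'}{\rho}\Big)'+\Lambda x=\nabla\frac1\rho,\qquad
\text{where}\quad\Lambda=\frac1\rho+\frac{R}{\rho^2}\geq1 .
\end{equation}
(The multiplier $\Lambda$ is found by taking the scalar product with
$x$.) Equivalently, $x''=-x-(\nabla^S\rho-\rho'x')/\rho$. Substituting
this into $\rho''=D^2\rho(x',x')+\langle\nabla\rho,x''\rangle$, we get
\begin{equation}\label{rho}
\rho\rho''-\rho'^{\,2}=\rho\big(D^2\rho(x',x')+R\big)-N^2 .
\end{equation}
The conjugate points along the geodesic will be controlled by the
scalar equation which has the same left-hand side as
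(\ref{geodesic}), namely
\begin{equation}\label{scalar}
\Big(\frac{w'}{\rho}\Big)'+\Lambda w=0 .
\end{equation}

\begin{lem}\label{length}
Let $x:[0,\ell]\to\Omega$ be a geodesic parametrized by spherical arc
length. Then the set $E=\{s:\rho(x(s))\geq1/2\}$ is an interval,
possibly empty. If {\rm (\ref{scalar})} has a solution which is
positive on $(0,\ell)$, then $E$ has length at most $\pi\sqrt2$, and
$\ell<8$.
\end{lem}

\begin{proof}
Let $u=-\log\rho(x(s))$. By (\ref{rho}), (\ref{collar}) and the
concavity of $\rho$, we have $\rho^2u''\geq N^2-\rho R\geq1$ wherever
$\rho\leq1/2$. That is,
$$
u''\geq e^{2u}\qquad\text{wherever }u\geq\log2 .
$$
So $u$ has no interior local maximum with value greater than
$\log2$, and $E$ is an interval.

Consider a compact interval on which $u\geq\log2$, and let $u_0$ be
the minimum of $u$ on it. On either side of the minimum point $u$ is
monotone, and $u'^{\,2}\geq e^{2u}-e^{2u_0}$. Each side thus has
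length at most
$$
\int_{u_0}^\infty\frac{du}{\sqrt{e^{2u}-e^{2u_0}}}
=\frac{\pi}{2}e^{-u_0}\leq\frac{\pi}{4}.
$$
The set $[0,\ell]\setminus E$ has at most two components, so its
total length is at most $\pi$.

On $E$ we have $1/\rho\leq2$ and $\Lambda\geq1$. By the Sturm--Picone
comparison with $2y''+y=0$, every solution of (\ref{scalar}) has a
zero in each closed subinterval of $E$ of length $\pi\sqrt2$. If some
solution is positive on $(0,\ell)$, it follows that $E$ has length at
most $\pi\sqrt2$, and $\ell\leq\pi+\pi\sqrt2<8$.
\end{proof}

\begin{prop}\label{disconjugate}
Along any nonconstant geodesic of $\mathfrak{g}$, a nonzero solution
of {\rm (\ref{scalar})} vanishes at most once.
\end{prop}

\begin{proof}
Otherwise we may assume that a solution $w$ vanishes at $0$ and
$\ell$, and is positive in between. By Lemma \ref{length}, $\ell<8$.
The numbers
$$
\alpha=\frac{w'(0)}{\rho(x(0))},\qquad
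\beta=-\frac{w'(\ell)}{\rho(x(\ell))}
$$
are positive, and we normalize $w$ so that $\alpha+\beta=1$. We have
$\nabla(1/\rho)=\nu\nabla f$ for a continuous function $\nu\geq0$ on
$\Omega$. Put $d\mu=w\nu\,ds$. Integrating (\ref{scalar}), we find
that
$$
\int\langle\nabla f(x),x\rangle\,d\mu=\int_0^\ell\frac{R}{\rho^2}\,w
\leq\int_0^\ell\Lambda w=\alpha+\beta=1 .
$$
On the other hand, (\ref{geodesic}) and (\ref{scalar}) give
$$
\Big(\frac{wx'-w'x}{\rho}\Big)'=w\,\nabla\frac1\rho ,
$$
and therefore
$$
\alpha\,x(0)+\beta\,x(\ell)=\int\nabla f(x)\,d\mu .
$$
This contradicts Proposition \ref{key}.
\end{proof}

Recall that the index form of a geodesic segment $\gamma$ is
$$
\mathcal{I}(V,V)=\int\big(|\dot V|^2-
\langle\mathcal{R}(V,\dot\gamma)\dot\gamma,V\rangle\big)\,dt ,
$$
where $\mathcal{R}$ is the curvature tensor and dots denote covariant
derivatives along $\gamma$. Here, and for vector fields in the rest
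of this section, norms and scalar products are those of the
Riemannian metric. We call $\mathcal{I}$ {\em coercive} if there is
$c>0$ such that $\mathcal{I}(V,V)\geq c\int|\dot V|^2$ for all $H^1$
fields $V$ which vanish at both ends.

\begin{prop}\label{coercive}
The index form of every geodesic segment of $(\Omega,\mathfrak{g})$
is coercive.
\end{prop}

\begin{proof}
We may assume that the geodesic is nonconstant and parametrized by
its $\mathfrak{g}$-arc length $t$, so that $d/dt=\rho\,d/ds$. By
(\ref{curvature}), (\ref{rho}) and the concavity of $\rho$, the
curvature of every plane containing the velocity is at most
$$
K_0=\rho^2+\rho R+\rho\rho''-\rho'^{\,2}.
$$
For a function $w(s)$, put $j=w/\rho$. Then $dj/dt=w'-w\rho'/\rho$,
and one more differentiation gives
$$
\frac{d^2j}{dt^2}+K_0\,j=\rho w''-\rho'w'+(\rho+R)w
=\rho^2\Big[\Big(\frac{w'}{\rho}\Big)'+\Lambda w\Big].
$$
Prolong the geodesic slightly backwards, and take a nonzero solution
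of (\ref{scalar}) which vanishes at the new initial point. By
Proposition \ref{disconjugate} we obtain a solution $j$ of
$d^2j/dt^2+K_0j=0$ which is positive on the whole of the original
closed segment.

If $V$ is normal to the geodesic and vanishes at its ends, an
integration by parts yields
$$
\mathcal{I}(V,V)\geq\int\big(|\dot V|^2-K_0|V|^2\big)\,dt
=\int j^2\,\Big|\frac{D}{dt}\Big(\frac Vj\Big)\Big|^2dt .
$$
Since $j$ is smooth and positive, Poincar\'e's inequality shows that
the last integral is at least $c\int|\dot V|^2$ for some $c>0$. For
tangential fields $\mathcal{I}(V,V)=\int|\dot V|^2$, and the two
kinds of fields are orthogonal for both forms.
\end{proof}

To pass from this local information to a global statement we need a
version of the Cartan--Hadamard theorem. The familiar proof deduces
the completeness of the pulled back metric from the Hopf--Rinow
theorem, which is not available in infinite dimensions. We therefore
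include an argument; compare \cite{Grossman, Lang}.

\begin{lem}\label{covering}
Let $M$ be a complete simply connected Riemannian manifold, modelled
on a Hilbert space, with bounded sectional curvature. If the index
form of every geodesic segment is coercive, then $M$ is straight.
\end{lem}

\begin{proof}
Suppose that $|K|\leq b$. Fix $p\in M$ and $v\in T_pM$, and let
$\gamma(t)=\exp_p(tv)$. By the Lax--Milgram theorem, for each
$\xi\in T_{\gamma(1)}M$ there is a unique Jacobi field $J$ with
$J(0)=0$ and $J(1)=\xi$. So $d(\exp_p)_v$ is bijective, and $\exp_p$
is a local diffeomorphism.

The operator $B\xi=\dot J(1)$ is symmetric, and
$\langle B\xi,\xi\rangle=\mathcal{I}_{[0,1]}(J,J)$. Extend $\xi$ to a
parallel field along $\gamma$. Since $J$ minimizes the index form
among the fields with the same boundary values,
$$
\langle B\xi,\xi\rangle\leq\mathcal{I}_{[0,1]}(t\xi,t\xi)
\leq(1+b|v|^2)|\xi|^2 .
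$$
The field $V$ equal to $J$ on $[0,1]$ and to $(2-t)\xi$ on $[1,2]$
vanishes at both ends, so
$$
0\leq\mathcal{I}_{[0,2]}(V,V)\leq\langle B\xi,\xi\rangle+
(1+b|v|^2)|\xi|^2 .
$$
Hence $\|B\|\leq1+b|v|^2$.

Let $c:[0,1]\to M$ be a smooth path, and let $v(\tau)$, for
$0\leq\tau<\tau_0\leq1$, be a lift of it through $\exp_p$. By the
Gauss lemma, $|v(\tau)|$ is at most $|v(0)|$ plus the length of $c$.
Let $U(\tau)\in T_{c(\tau)}M$ be the velocity at $t=1$ of the
geodesic $\exp_p(tv(\tau))$. Then $DU/d\tau=B(dc/d\tau)$ is bounded,
so $U(\tau)$ converges in $TM$ as $\tau\to\tau_0$. Applying the
geodesic flow for time $-1$, we see that $v(\tau)$ converges too.
Consequently every smooth path can be lifted, starting from any point
over its origin.

Lifting the radial segments of a coordinate ball shows, in the usual
way, that the ball is evenly covered. Thus $\exp_p$ is a covering
map. As $M$ is simply connected, it is a diffeomorphism.
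\end{proof}

\medskip

\section{Isometries with and without fixed points}

We can now assemble the example.

\begin{center}
{\bf Proof of Theorem \ref{main}}
\end{center}

Let $\varphi$ be the map of Lemma \ref{map}, and let $\Omega_0$ be
the component of $\Omega$ which contains the connected invariant set
$\varphi(S)$. Then $G$ acts on $(\Omega_0,\mathfrak{g})$ by
isometries. Let $q:M\to\Omega_0$ be the universal covering, with the
lifted metric. By Lemma \ref{complete}, $M$ is complete and satisfies
(a). By Proposition \ref{coercive} and Lemma \ref{covering}, it is
straight.

Since $S$ is simply connected, $\varphi$ lifts to a map
$\tilde\varphi:S\to M$. Fix $y_0\in S$. For $g\in G$, let
$\tilde g:M\to M$ be the unique lift of $g$ which takes
$\tilde\varphi(y_0)$ to $\tilde\varphi(gy_0)$. By uniqueness of
lifts, $\tilde g\circ\tilde\varphi=\tilde\varphi\circ g$ on all of
$S$, and hence $g\mapsto\tilde g$ is a homomorphism. So $G$ acts on
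$M$ by isometries, and $q$ is equivariant.

Let $C=\{x\in M:\rho(q(x))\geq1/2\}$. This set is closed and
invariant, and it contains $\tilde\varphi(S)$. The curvature outside
it is at most $-1$, by Lemma \ref{complete}. Consider the geodesic
joining two distinct points of $C$. By Proposition
\ref{disconjugate}, all the conclusions of Lemma \ref{length} apply
to its projection. The geodesic therefore stays in $C$, and its
projection has spherical length at most $\pi\sqrt2$. Its own length
is at most $2\pi\sqrt2<9$. This proves (b).

Finally, $\rho\leq1$, so $d(x,gx)$ is at least the angle between the
unit vectors $z=q(x)$ and $gz$. If $G$ is finite then
$\sum_g\langle gz,z\rangle=0$, so one of these angles is at least
$\pi/2$. If $G$ is infinite, the angles tend to $\pi/2$ as
$g\to\infty$. This proves (c). \qed

\medskip

Corollary \ref{no BGK} is the case $G=\mathbb{Z}$ of the theorem,
since (c) excludes finite orbits.

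\begin{proof}[Proof of Corollary \ref{simple groups}]
A nontrivial representation of a simple group is faithful. By
Jordan's theorem, a finite subgroup of $GL_n(\mathbb{C})$ has an
abelian normal subgroup whose index is bounded in terms of $n$. So
only finitely many nonabelian finite simple groups violate condition
(i) of Theorem \ref{main}. For $n\geq6$, the least dimension of a
nontrivial representation of $A_n$ is $n-1$.
\end{proof}

\begin{rem}
{\em In case (i), every proper subgroup of $G$ does fix a point of
$M$. Indeed, it fixes some $y\in S$, and then it fixes
$\tilde\varphi(y)$.}
\end{rem}

\begin{rem}
{\em Suppose that a subgroup $G_0$ of a finite group $\Gamma$ maps
onto a group $G$ as in (i). Then $\Gamma$ acts by isometries on the
space of $G_0$-equivariant maps $\Gamma\to M$, which is a finite
product of copies of $M$. A fixed point would be a constant map whose
value is fixed by $G$. So $\Gamma$ also acts without a fixed point on
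a straight manifold of bounded curvature. This covers, for instance,
the symmetric groups of degree greater than $2^{21}$.}
\end{rem}

\medskip

We turn to Theorem \ref{positive}. When the curvature is bounded we
follow the scheme of \cite{AF}, and bound the gradient of the
displacement function from below.

\begin{lem}\label{cyclic}
Every isometry $g$ of finite order of a straight manifold $M$ with
bounded sectional curvature has a fixed point.
\end{lem}

\begin{proof}
Let $g^n$ be the identity, let $\Delta(x)=d(x,gx)$, and fix
$x_*\in M$. The Jacobi equation and Gronwall's inequality give a
constant $L$ such that every $\exp_p$ is $L$-Lipschitz on the closed
ball of radius $n\Delta(x_*)$ in $T_pM$. Take
$0<\varepsilon<1/(nL)$. By Ekeland's variational principle
\cite{Ekeland}, there is a point $x$ with $\Delta(x)\leq\Delta(x_*)$
which minimizes $\Delta+\varepsilon\,d(\cdot,x)$.

Assume that $r=\Delta(x)>0$. Then $\Delta$ is smooth near $x$, and
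$|\nabla\Delta(x)|\leq\varepsilon$. Consider the closed geodesic
polygon with vertices $x_i=g^ix$. Let $u_i^-$ and $u_i^+$ be its
incoming and outgoing unit velocities at $x_i$. The first variation
formula gives $\nabla\Delta(x)=u_0^--u_0^+$, and by symmetry
$|u_i^--u_i^+|\leq\varepsilon$ for all $i$.

Put $y_i=\exp_{x_i}((n-i)r\,u_i^+)$ for $0\leq i\leq n$. Then
$y_{i-1}=\exp_{x_i}((n-i)r\,u_i^-)$, so
$d(y_{i-1},y_i)\leq Lnr\varepsilon$. But $y_n=x$, and $d(x,y_0)=nr$
because $M$ is straight. Hence $nr\leq Ln^2r\varepsilon<nr$, which is
absurd.
\end{proof}

In finite dimensions the curvature bound can be replaced by Smith
theory, as in Fenchel's argument for Teichm\"uller space.

\begin{lem}\label{Smith}
Let $P$ be a nonempty convex totally geodesic submanifold, without
boundary and not necessarily closed, of a finite-dimensional straight
manifold. Then every compact solvable group $\Gamma$ of isometries of
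$P$ has a common fixed point.
\end{lem}

\begin{proof}
We argue by induction on $\dim P$, and we may assume that $\Gamma$ is
not trivial. By the Myers--Steenrod theorem it is a Lie group acting
smoothly. The closure of the last nontrivial term of its derived
series is a nontrivial compact abelian normal subgroup. For a
suitable prime $p$, the solutions of $a^p=1$ in that subgroup form a
nontrivial finite $p$-group $\Gamma_0$, which is normal in $\Gamma$.

The manifold $P$ is contractible. Smith's theorem
\cite[Chapter III]{Bredon} says that a finite $p$-group acting on a
contractible finite-dimensional manifold has a fixed point. So the
fixed set of $\Gamma_0$ is a nonempty totally geodesic submanifold of
smaller dimension. It is $\Gamma$-invariant, and it is convex by
uniqueness of geodesics. The induction hypothesis applies to the
action of $\Gamma$ on it.
\end{proof}

\begin{center}
{\bf Proof of Theorem \ref{positive}}
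\end{center}

(1) If $M$ is finite-dimensional, apply Lemma \ref{Smith} with $P=M$.
If the curvature is bounded, we use induction on the order of the
group $G$. If $G$ is not trivial, choose a proper normal subgroup
$G_0$ with cyclic quotient, and a point $p$ fixed by $G_0$. The fixed
set of $G_0$ is the image under $\exp_p$ of the closed subspace of
$G_0$-invariant vectors. It is a closed totally geodesic submanifold,
and it is itself straight, with bounded curvature. Lemma \ref{cyclic}
applies to the action on it of a generator of $G/G_0$.

(2) Since one orbit of $F$ is bounded, all of them are. Let $\Sigma$
be the set of all locally uniform limits of sequences $F^{n_k}$ with
$n_k\to\infty$. By the Arzel\`a--Ascoli theorem, $\Sigma$ is a
nonempty compact commutative semigroup of nonexpansive mappings.
Given $U=\lim F^{n_k}$ and $V=\lim F^{m_k}$ in $\Sigma$, we can pass
to subsequences so that $n_k-m_k\to\infty$ and $F^{n_k-m_k}$
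converges. Its limit $W\in\Sigma$ satisfies $U=WV$. Therefore
$\Sigma$ is a group.

The identity element $E$ of $\Sigma$ is a nonexpansive retraction
onto its fixed set $D$. This set is closed, and it is convex by
uniqueness of geodesics. The group $\Sigma$ acts on $D$ by
nonexpansive bijections with nonexpansive inverses, that is, by
isometries. Moreover, $F$ agrees on $D$ with $FE\in\Sigma$.

By the structure theorem of Cheeger and Gromoll
\cite[Lemma 1.5 and Theorem 1.6]{CG}, the closed convex set $D$ is a
topological manifold with (possibly empty) boundary, whose interior
$P$ is a smooth convex totally geodesic submanifold. Homeomorphisms
of $D$ preserve $P$. Lemma \ref{Smith} now provides a point of $P$
which is fixed by $\Sigma$, and hence by $F$. \qed

\begin{rem}
{\em The construction of Section 2 cannot be carried out with a
finite-dimensional $H$. For Lemma \ref{algebra} places inside $H$ a
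copy of the whole of $\Sym$ except for its invariant part, and when
$H$ is finite-dimensional that space has larger dimension than $H$. A
finite-dimensional counterexample to Cartan's theorem, if there is
one, will need a further idea.}
\end{rem}

\end{document}
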